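\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}

\title{\LARGE\bf Counting Down to Saturation: A Short Proof of\\
One-Round Separation for Recursive Neighbor Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Neighbor Pruning (RNP) looks for communities by letting agents average
the amplified and clipped opinions of their neighbors, and then deleting the links
on which signs differ. Couthures et al.\ proved that one round separates prescribed
groups of opposite signs exactly, and bounded the time after which all actions are
saturated. Their assumptions are that the gain $K$ exceeds one, that every agent has
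at most a fraction $\varepsilon<(K-1)/(2K)$ of its links outside its group, and that
every opinion starts on its group's side of zero, beyond an explicit threshold. We
give a simpler proof of this theorem, with the same hypotheses and constants. The
original proof follows a nonlinear scalar recursion up to saturation and then shows
that saturation persists. We instead count down from the time at which the
conclusion is wanted. All the bounds then lie in the linear range of the clipping,
one affine inequality suffices, and persistence needs no argument. Under the same
hypotheses, the proof also gives a logarithmic bound on the saturation time, which
is attained for every admissible rational $\varepsilon>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A group of agents who listen mostly to one another can hold a position against the
rest of a network. RNP~\cite{rnp,social} uses this effect to find communities without
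a central observer. Each agent announces a multiple of its opinion, clipped to
$[-1,1]$, and adjusts its opinion toward the mean announcement it hears. At the end
of a round, neighbors who announce opposite signs disconnect.

The main guarantee for a round is due to Couthures, Mor\u{a}rescu, Varma, Lasaulce
and Girard~\cite[Theorem~1]{rnp}. If the groups have few outside links and start with
a sufficient bias, then all announcements equal $\pm1$ from an explicit time onward,
with the signs of the initial bias. Read forward in time, this statement makes two
claims: saturation is reached, and it is never lost. The original proof treats them
separately, one on each branch of the clipping function.

They can be obtained together. Fix a time $t$ and ask how large the initial opinions
of a group must be for it to be saturated at that time. Working backward from the
saturation point $1/K$ gives a decreasing sequence of sufficient levels, none of
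which exceeds $1/K$. A later time only calls for a lower initial level. Hence a single
computation, on the linear branch, covers all large $t$.

\emph{Related work.} The only earlier proof of the theorem that we know is the one
in~\cite{rnp}. It is elementary, and our one-step estimate~\eqref{eq:step} is, in
substance, the linear branch of the estimate used there. Invariant boxes and
input-to-state stability for this model are studied in~\cite{social,robust}. The
condition on outside links says that each group is $(1-\varepsilon)$-cohesive in the
sense of Morris~\cite{morris}. Building sets backward from a target, against a
worst-case disturbance, is a classical idea in control, found in Bertsekas and
Rhodes~\cite{br}. We borrow that idea, with the outside agents as the disturbance.
No result from these papers is used in our proofs.

\emph{Contributions.} (i) We prove \cite[Theorem~1]{rnp} in full without a nonlinear
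comparison system, an invariance step, or a distinction of cases. (ii) Under the same
hypotheses, we read off from this proof a logarithmic saturation time, which is
optimal for rational $\varepsilon>0$, and the fact that the cut does not depend on the
length of the round.

\emph{Notation.} Vectors are bold, $|\mathcal S|$ is the cardinality of
$\mathcal S$, and $\lceil y\rceil$ is the least integer not below $y$. Times are
always nonnegative integers.

\section{Setting and Model}\label{sec:model}

\subsection{Graph and groups}

Let $\Gcal=(\Vcal,\Ecal)$ be a finite simple undirected graph. Agent $i\in\Vcal$ has
a set $\Ncal_i$ of neighbors, of size $d_i\ge1$. Given a partition
$\Vcal_1,\dots,\Vcal_M$ of $\Vcal$ into groups, the \emph{external degree ratio} of
$i\in\Vcal_c$ is $\xi_i=|\Ncal_i\setminus\Vcal_c|/d_i$.

\subsection{Saturated opinion dynamics}

Fix a gain $K>1$ and a step size $h\in(0,1]$. An agent with opinion $y\in[-1,1]$
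displays the action
\[
s_K(y)=\min\big(1,\max(-1,Ky)\big),
\]
and is \emph{saturated} if $|y|\ge1/K$. The opinions $\bm x=(x_i)_{i\in\Vcal}$ obey
\begin{equation}\label{eq:dyn}
x_i(t+1)=(1-h)x_i(t)+\frac{h}{d_i}\sum_{j\in\Ncal_i}s_K(x_j(t)).
\end{equation}

\section{A Round of Recursive Neighbor Pruning}\label{sec:rnp}

A round starts from some $\bm x(0)\in[-1,1]^{\Vcal}$, applies~\eqref{eq:dyn} for
$T_{\max}$ steps, and cuts each edge $(i,j)$ for which
\[
s_K(x_i(T_{\max}))\,s_K(x_j(T_{\max}))<0 .
\]
The full algorithm draws $\bm x(0)$ at random and repeats such rounds on what remains
of the graph. We are concerned with one round and a given $\bm x(0)$.

\section{Theoretical Guarantees}\label{sec:theory}

For $0\le\varepsilon<(K-1)/(2K)$, put
\[
a=(1-\varepsilon)K-1,\qquad m^*=\varepsilon/a .
\]
The upper bound on $\varepsilon$ is equivalent to $a>K\varepsilon$. Hence $a>0$ and
$0\le m^*<1/K$.

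\subsection{Separation in one round}

\begin{theorem}[Couthures et al.~\cite{rnp}]\label{thm:main}
Let $K>1$ and $h\in(0,1]$, and suppose that $\xi_i\le\varepsilon<(K-1)/(2K)$ for all
$i\in\Vcal$. Let $\sigma_1,\dots,\sigma_M\in\{-1,1\}$ be such that
\[
m_0:=\min_{c}\,\min_{i\in\Vcal_c}\sigma_cx_i(0)>m^* .
\]
Then $\sigma_cx_i(t)\ge1/K$ for all $c$, all $i\in\Vcal_c$ and all
\[
t\ge t^*:=\Big\lceil\frac{1/K-m_0}{ha\,(m_0-m^*)}\Big\rceil .
\]
In particular, a round with $T_{\max}\ge t^*$ cuts an edge if and only if it joins two
groups of opposite signs.
\end{theorem}

\begin{proof}
Fix $c$. As $s_K$ is odd, $\sigma_c\bm x$ also solves~\eqref{eq:dyn}, so we may take
$\sigma_c=1$. Set $q=1+ha$ and, for $k=0,1,2,\dots$,
\[
b_k=m^*+q^{-k}(1/K-m^*)\in(0,1/K].
\]

Suppose that $x_j(\tau)\ge b:=b_{k+1}$ for all $j\in\Vcal_c$, and let $i\in\Vcal_c$.
The $d_i$ numbers $1+s_K(x_j(\tau))$, $j\in\Ncal_i$, are nonnegative, and at least
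$(1-\varepsilon)d_i$ of them are at least $1+Kb$. Therefore
\begin{align}
x_i(\tau+1)&\ge(1-h)b+h\big[(1-\varepsilon)(1+Kb)-1\big]\notag\\
&=m^*+q(b-m^*)=b_k .\label{eq:step}
\end{align}
So a group that starts at or above $b_t$ is at or above $b_0=1/K$ at time $t$.

For every $t\ge t^*$, the group does start at or above $b_t$: Bernoulli's inequality
and the definition of $t^*$ give
\[
q^t(m_0-m^*)\ge(1+tha)(m_0-m^*)\ge1/K-m^*,
\]
that is, $m_0\ge b_t$. Taking $t=T_{\max}$, each agent ends the round displaying the
sign of its group, which determines the cut.
\end{proof}

The equality in~\eqref{eq:step} is a direct expansion: both sides equal
$qb-h\varepsilon$, because $am^*=\varepsilon$.

\subsection{Comparison with the original proof}

The proof in~\cite{rnp} follows $m(t)=\min_{c,\,i\in\Vcal_c}\sigma_cx_i(t)$ forward in
time. It has four parts:
\begin{enumerate}
\item it bounds the update of each agent, and shows that the bound is monotone in
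$\xi_i$, to obtain $m(t+1)\ge g(m(t))$ for a piecewise affine map $g$;
\item it uses the monotonicity of $g$ to compare $m(t)$ with the iterates of $g$;
\item it bounds the time these iterates take to cross $1/K$, on the linear branch
of $g$;
\item it makes a second estimate, on the saturated branch, to show that they never
come back.
\end{enumerate}
Here the first part is the single count leading to~\eqref{eq:step}, and the third is
Bernoulli's inequality. The second is replaced by applying~\eqref{eq:step} $t$ times
to explicit constants, so neither $m(t)$ nor $g$ is introduced. The fourth has no
counterpart. Agents may well saturate before time $t$, but the \emph{lower bound}
$b_{t-\tau}$ on their opinions at time $\tau$ reaches $1/K$ only at $\tau=t$. The
proof therefore never asks whether or when they did. For the same reason, an initial
state with $m_0\ge1/K$ needs no separate treatment.

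\subsection{Consequences for RNP}

The following additions are not needed for Theorem~\ref{thm:main}. Let $t^\circ$ be
the least $t\ge0$ with $b_t\le m_0$, namely
\[
t^\circ=\max\Big(0,\Big\lceil\log_{q}\frac{1/K-m^*}{m_0-m^*}\Big\rceil\Big).
\]

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] \emph{Saturation time:} the theorem holds with $t^\circ$ in place of $t^*$,
and $t^\circ\le\max(0,t^*)$.
\item[(ii)] \emph{Early stopping:} the round makes the same cut for every
$T_{\max}\ge0$.
\item[(iii)] \emph{Optimality:} if $\varepsilon>0$ is rational, there are a connected
graph, a partition and an initial state satisfying these hypotheses, with the same
$K,h,\varepsilon,m_0$, for which some agent is unsaturated at every time $t<t^\circ$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The inequality $t\ge t^*$ was used only to obtain $m_0\ge b_t$, which is
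equivalent to $t\ge t^\circ$.

(ii) We have $m_0\ge b_{t^\circ+t}$. Applying~\eqref{eq:step} $t$ times gives
$\sigma_cx_i(t)\ge b_{t^\circ}>0$ for $i\in\Vcal_c$, and the cut depends only on signs.

(iii) Write $\varepsilon=p/d$ with positive integers $p,d$, and let $n=d-p+1$. Since
$\varepsilon<1/2$, we have $n>p$. Take as groups two cliques, each indexed by the
integers modulo $n$, and link vertex $i$ of the first to vertices $i+1,\dots,i+p$ of
the second. Every external degree ratio is then $\varepsilon$. Start the first clique
at $m_0$ and the second at $-1$, with $(\sigma_1,\sigma_2)=(1,-1)$. Since $1\ge b_t$
for all $t$, iterating~\eqref{eq:step} for $-\bm x$ shows that the second clique always
displays $-1$. The members of the first share one opinion $y(t)$, and while
$y(t)\in[0,1/K]$, \eqref{eq:dyn} reads $y(t+1)=m^*+q(y(t)-m^*)$. Hence
$0<y(t)=m^*+q^t(m_0-m^*)<1/K$ for all $t<t^\circ$.
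\end{proof}

For instance, $K=4$, $h=1/2$ and $\varepsilon=1/4$ give $b_k=(1+2^{-k})/8$. If
$m_0=b_{10}$, then $t^*=1023$, whereas $t^\circ=10$.

\section{Limitations and Discussion}\label{sec:limits}

\emph{Initial conditions.} The set of initial states is that of~\cite{rnp}. It
prescribes the sign of every agent, so we obtain no guarantee for a typical random
start.

\emph{Scope.} The levels $b_k$ are specific to the clipped linear action $s_K$.
Corollary~\ref{cor}(iii) concerns the worst case, and a particular graph may saturate
sooner.

\section{Conclusion}\label{sec:conclusion}

The one-round separation theorem of~\cite{rnp} follows from one affine inequality,
applied along a countdown that ends at the saturation point. As the countdown may be
given any sufficiently large length, reaching saturation and staying there are proved
at once.

\end{document}
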